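# Cross-Validated Kernel Estimation with Many-Valued Categorical Data: How Much Can Pure Noise Help?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Racine & Li (2000) recode Fisher's Iris measurements as unordered categories and find that their cross-validated kernel estimator then classifies every flower correctly. We ask what this estimator does when a few conditioning variables have so many levels that almost all cells are empty. We assume a categorical response, cell probabilities comparable to uniform, and that no subtable has a number of cells comparable to the sample size. We find the limiting error, and show that the estimator improves by a fixed margin on the best subset frequency estimator only if its within-sample classification rate tends to 100%. We then show that cross-validation may retain a variable that is independent of everything else, because conditioning on it lowers the limiting error. For independent uniform conditioning variables we determine the largest possible gain. It is a factor of exactly $s^2$, as a supremum over designs with interactions of order at most $s$. Over designs with at most $p$ variables it lies between $p^{2/3}/9$ and $20p^{2/3}$.

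## 1 Introduction

Conditional probabilities must often be estimated from tables having far more cells than observations. Splitting the sample by cell is then impossible. Racine & Li (2000) propose to smooth across cells with a product of Aitchison & Aitken (1976) kernels, and to choose the smoothing parameters by least-squares cross-validation.

Their first application is an extreme instance. The four Iris measurements take only 22, 43, 23 and 35 distinct values, so they treat them as unordered categories. This places 150 observations in 761,530 cells, and the reported classification rate rises from 96.7% to 100%. One would like to know what is being estimated in such a table, and whether cross-validation still behaves there as it does in a well-filled one.

The standard theory holds the numbers of levels fixed. Its best-known conclusion, due to Hall, Racine & Li (2004), is that cross-validation asymptotically smooths out variables that are independent of the response and of the other variables. Hall, Li & Racine (2007) and Ouyang, Li & Racine (2009) give versions for regression. In that theory an irrelevant variable is at best harmless.

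We fix the number of variables and let the numbers of levels grow. We assume that cell probabilities are comparable to uniform and that each subtable has either far fewer or far more cells than there are observations. The estimator then behaves like a mixture of frequency estimators on the well-filled subtables, with mixing weights of a restricted form (Theorem 2.1). Whenever it beats all of those frequency estimators by a fixed margin, it reproduces almost all of the observed responses (Theorem 3.1).

Our main results concern the restriction on the weights. Discarding observations empties some subtables and can make better weights available. An irrelevant variable with a small bandwidth discards observations, and cross-validation can use it for that purpose. For $p$ independent uniform variables with interactions of order at most $s$, we prove that noise lowers the limiting error by a factor of at most $\min(s^2,20p^{2/3})$ (Theorem 4.1). Neither the constant $s^2$ nor the exponent $2/3$ can be improved (Theorem 4.2). In particular, noise never helps an additive model in this setting, but it can halve the error with four variables and pairwise interactions.

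Earlier work on sparse tables includes Hall & Titterington (1987), who smooth ordered cells, and Grund & Hall (1993), who estimate probabilities for many binary variables. Hernández (2026) studies prediction from a single variable with many levels. Mentch & Zhou (2022) show that noise variables can improve bagging, where they act as a regularizer. The gain found here is instead a reduction in bias, and it remains after all smoothing parameters have been optimized. Belkin, Rakhlin & Tsybakov (2019) show that kernel estimators can interpolate and be rate optimal, while Feldman (2020) and Cheng, Duchi & Kuditipudi (2022) show that memorization is necessary in certain other models. We know of no earlier sharp bound on the gain from independent noise for a cross-validated kernel estimator.

Section 2 obtains the limiting error, Section 3 treats within-sample classification, and Section 4 treats noise variables. Section 5 returns to the Iris coding and Section 6 concludes. A uniform law of large numbers is proved in the Appendix.

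## 2 Estimating a Conditional Distribution When Most Cells Are Empty

### 2.1 Background and Notation

Let $Y$ take $c_y$ values, and let $e(Y)\in\mathbb R^{c_y}$ be its indicator vector. The conditioning variables are $Z=(X,U)$. Here $X=(X_1,\dots,X_p)$ is categorical, $X_t\in\{0,\dots,c_t-1\}$ with $c_t\ge2$, and $U\in[0,1]^d$ is continuous, with $d=0$ allowed. We wish to estimate $g(z)=E[e(Y)\mid Z=z]$.

The numbers $c_t$ and the distribution of $(Y,Z)$ may depend on the sample size $n$, which may tend to infinity along a subsequence. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. Constants $C$ depend on neither $n$ nor the smoothing parameters.

The kernel $l_t$ for $X_t$ equals $1-\lambda_t$ for a match and $\lambda_t/(c_t-1)$ for a mismatch, where $0<\lambda_t\le(c_t-1)/c_t$. With $\rho_t=1-\lambda_tc_t/(c_t-1)\in[0,1)$, this reads
$$
c_t\,l_t(x_t,x_t')=1-\rho_t+\rho_tc_t1\{x_t=x_t'\}.\tag{1}
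$$
Continuous variables receive Gaussian kernels with bandwidths $h_t\in[1/n,\infty]$. Let $W_i(z)$ be the product kernel weight of observation $i$ at $z$, normalized to sum to one. Smoothing $Y$ as in (1), with $\rho_y\in[0,1]$, gives the estimator
$$
\hat g(z)=\rho_y\tilde g(z)+(1-\rho_y)\mathbf 1/c_y,\qquad \tilde g(z)=\sum_{i=1}^nW_i(z)e(Y_i).
$$

Let $\theta$ collect all the smoothing parameters. The integrated squared error and the cross-validation function are
$$
I_n(\theta)=\int|\hat g-g|^2\,dP_Z,\qquad
CV(\theta)=\frac1n\sum_{i=1}^n\left\{|\hat g_{-i}(Z_i)|^2-2\,e(Y_i)'\hat g_{-i}(Z_i)\right\},
$$
where $\hat g_{-i}$ omits observation $i$. This is the proposal of Racine & Li (2000), with the kernel normalization and the leave-one-out criterion used by Hall, Racine & Li (2004). Put $M_n(\theta)=EI_n(\theta)$, and let $\hat\theta$ be any choice with $CV(\hat\theta)\le\inf_\theta CV(\theta)+o_p(1)$.

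**Assumption (A1)** (i) For each $n$ the observations are i.i.d., and $p$, $d$ and $c_y$ are fixed. (ii) The density of $Z$ with respect to the uniform distribution on $\prod_t\{0,\dots,c_t-1\}\times[0,1]^d$ lies between fixed constants $b>0$ and $B<\infty$.

**Lemma 2.1** *Under (A1), whatever the numbers of levels,*
$$
\sup_\theta|I_n(\theta)-M_n(\theta)|=o_p(1),\qquad I_n(\hat\theta)=\inf_\theta M_n(\theta)+o_p(1).
$$

The proof is in Appendix A.

### 2.2 The Product Kernel as a Mixture over Subtables

For $S\subseteq\{1,\dots,p\}$ define
$$
c_S=\prod_{t\in S}c_t,\qquad \phi_S(x)=c_SP(X_S=x_S),\qquad g_S(x)=E[e(Y)\mid X_S=x_S].
$$
Under (A1) we have $b\le\phi_S\le B$. Multiplying out (1), as in the usual expansion of the noise operator (O'Donnell (2014)), gives
$$
\prod_tc_tl_t(x_t,x_t')=\sum_SQ_S\,c_S1\{x_S=x_S'\},\qquad Q_S=\prod_{t\in S}\rho_t\prod_{t\notin S}(1-\rho_t).\tag{2}
$$
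Thus $Q$ is the law of a random set with independent memberships, and $Q_\emptyset>0$. For any law $\pi$ on subsets let
$$
g_\pi(x)=\frac{\sum_S\pi_S\phi_S(x)g_S(x)}{\sum_S\pi_S\phi_S(x)}.\tag{3}
$$

For use in Section 4, we allow the estimator to condition on $X$ and on a further vector $V$ that is independent of $(X,Y)$. At a point $(x,v)$, let $\omega_i\in(0,1]$ be the kernel factor contributed by $V_i$, scaled to equal one when $V_i=v$. Let $\eta=E\omega_i$. When there is no $V$, put $\omega_i=\eta=1$. Define
$$
A_S=\frac{c_S}{n\eta}\sum_{i=1}^n\omega_i1\{X_{iS}=x_S\}e(Y_i).
$$

**Lemma 2.2** *Assume (A1). Let $\Gamma$ be a family of subsets containing $\emptyset$, and let $\pi=Q(\cdot\mid\Gamma)$. At every point $(x,v)$,*
$$
|\tilde g-g_\pi|_1\le\frac2b\Big\{\sum_{S\in\Gamma}|A_S-\phi_Sg_S|_1+\sum_{S\notin\Gamma}\frac{Q_S}{Q(\Gamma)}|A_S|_1\Big\},\tag{4}
$$
$$
E|A_S-\phi_Sg_S|_1\le\{c_yBc_S/(n\eta)\}^{1/2}.\tag{5}
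$$

**Proof:** For nonzero vectors $a$ and $a'$, the triangle inequality gives
$$
\big|\,a/|a|_1-a'/|a'|_1\big|_1\le2|a-a'|_1/|a'|_1.\tag{6}
$$
Take $a=\sum_SQ_SA_S/Q(\Gamma)$ and $a'=\sum_S\pi_S\phi_Sg_S$. By (2) and (3) their normalized versions are $\tilde g$ and $g_\pi$, and $|a'|_1\ge b$. This proves (4).

Next, $EA_S=\phi_Sg_S$. Since $\omega_i^2\le\omega_i$, the variances of the coordinates of $A_S$ sum to at most $Bc_S/(n\eta)$. This proves (5). ∎

### 2.3 The Error of the Cross-Validated Estimator

**Assumption (A2)** There is a fixed family $\Delta$ of subsets of $\{1,\dots,p\}$ such that $n/c_S\to\infty$ for $S\in\Delta$ and $n/c_S\to0$ for $S\notin\Delta$.

If $c_t\asymp n^{\alpha_t}$, this says only that no subset of the exponents sums to exactly one. For large $n$ we have $\Delta=\{S:c_S<n\}$, so $\Delta$ is closed under taking subsets.

Let $\Pi$ be the closure of the set of laws $Q(\cdot\mid\Delta)$. With $w_t=\rho_t/(1-\rho_t)\in[0,\infty)$, these laws are
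$$
\pi_S\propto1\{S\in\Delta\}\prod_{t\in S}w_t.
$$
They are analogues of the conditional Poisson sampling designs of Hájek (1964). Define
$$
R(\pi,\rho_y)=E\big|\rho_yg_\pi(X)+(1-\rho_y)\mathbf 1/c_y-g(X)\big|^2,\qquad R_K=\min_{\pi\in\Pi,\ 0\le\rho_y\le1}R(\pi,\rho_y).
$$
These population quantities may depend on $n$.

**Theorem 2.1** *Under (A1) and (A2), with $Z=X$, we have $I_n(\hat\theta)=R_K+o_p(1)$.*

**Proof:** Use Lemma 2.2 with $\Gamma=\Delta$. The second sum in (4) vanishes unless some observation matches $x$ on some $S\notin\Delta$. That event has probability at most $B\sum_{S\notin\Delta}n/c_S$. Hence, with or without $V$,
$$
E|\tilde g-g_\pi|_1\le C\sum_{S\in\Delta}\Big(\frac{c_S}{n\eta}\Big)^{1/2}+2B\sum_{S\notin\Delta}\frac n{c_S}.\tag{7}
$$
Here $\eta=1$, so the bound tends to zero and does not involve $x$ or $\theta$. Therefore
$$
\sup_\theta\big|M_n(\theta)-R\big(Q(\cdot\mid\Delta),\rho_y\big)\big|\to0.\tag{8}
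$$
The result follows from Lemma 2.1 and the continuity of $R$. ∎

With fixed numbers of levels, $\Delta$ contains every subset and $R_K=0$, which is the usual consistency result. Otherwise the empty subtables drop out of both the numerator and the denominator, and this conditions $Q$ on $\Delta$.

## 3 Within-Sample Classification

The frequency estimator based on $X_S$ estimates $g_S$ if $S\in\Delta$. If $S\notin\Delta$, it is undefined at a new point with probability tending to one. The benchmark for sample splitting is therefore
$$
R_F=\min_{S\in\Delta}E|g(X)-g_S(X)|^2.
$$
Let $\mathrm{CCR}(\theta)$ be the fraction of observations for which $Y_i$ is the unique most probable value under $\hat g(X_i)$.

**Theorem 3.1** *Under (A1) and (A2), with $Z=X$, for every $\delta>0$,*
$$
\sup\{1-\mathrm{CCR}(\theta):\ I_n(\theta)\le R_F-\delta\}=o_p(1),
$$
*where the supremum of the empty set is zero.*

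**Proof:** We first show that such a $\theta$ must put appreciable mass on the empty subtables. Suppose that $Q(\Delta^c)<\epsilon<1/2$, and let $S^*=\{t:\rho_t\ge\epsilon^{1/p}\}$. Then $Q(S\supseteq S^*)\ge\epsilon$, so some superset of $S^*$ is in $\Delta$. Hence $S^*\in\Delta$.

The law $\pi=Q(\cdot\mid\Delta)$ gives mass at most $2p\epsilon^{1/p}$ to sets not contained in $S^*$. By (6), deleting those sets from (3) changes $g_\pi$ by at most $C\epsilon^{1/p}$. What remains is a function of $x_{S^*}$, and every such function has error at least $R_F$. Thus
$$
R(\pi,\rho_y)\ge R_F-C\epsilon^{1/p}.
$$
Fix $\epsilon$ so that the last term is smaller than $\delta/2$. By (8) and Lemma 2.1, with probability tending to one every $\theta$ in the supremum has $Q(\Delta^c)\ge\epsilon$. If $\Delta^c$ is empty we are done. Every such $\theta$ also has $\rho_y>0$, because a constant estimate has error at least $R_F$.

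Now evaluate the kernel (2), divided by $n$, at $x=X_i$. Observation $i$ has weight
$$
n^{-1}\sum_SQ_Sc_S\ge\epsilon\min_{S\notin\Delta}c_S/n\equiv L_n\to\infty.
$$
The other observations have total weight at most
$$
O_i=\sum_S\frac{c_S}n\,\#\{j\ne i:X_{jS}=X_{iS}\}.
$$
This does not depend on $\theta$, and $EO_i\le2^pB$. If $O_i<L_n$, then $W_i(X_i)>1/2$ and observation $i$ is correctly classified. By Markov's inequality, the expected fraction of observations with $O_i\ge L_n$ tends to zero. ∎

## 4 Conditioning on Pure Noise

### 4.1 How Large the Gain Can Be

**Assumption (A3)** The variables $X_1,\dots,X_p$ are independent and uniformly distributed.

By *noise* we mean a vector $V$ of finitely many categorical or continuous variables, independent of $(X,Y)$, such that $(X,V)$ satisfies (A1). Assumption (A2) is imposed on $X$ alone, so the numbers of levels in $V$ are unrestricted. Write $\hat I(X)$ and $\hat I(X,V)$ for the integrated squared errors of the cross-validated estimators that condition on $X$ and on $(X,V)$. Both estimate the same function $g(x)$.

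Let $g=\sum_Tg^T$ be the orthogonal decomposition of Hoeffding (1948). The component $g^T$ depends only on $x_T$ and averages to zero over each coordinate in $T$. For $T\neq\emptyset$ put $a_T=E|g^T(X)|^2$, so that $\sum_Ta_T\le1$. We say that $g$ has *interactions of order at most $s$* if $a_T=0$ whenever $|T|>s$.

**Theorem 4.1** *Assume (A1)–(A3), and let $g$ have interactions of order at most $s$. For any noise $V$,*
$$
\hat I(X)\le\min\big(s^2,\,20p^{2/3}\big)\,\hat I(X,V)+o_p(1).
$$
*The same bound holds if $\hat I(X,V)$ is replaced by the error of the cross-validated estimator that conditions on $X$ and uses only the first $n'$ observations, where $n'\le n$ is nonrandom and $n'\to\infty$.*

For a law $\nu$ on $\Delta$, let $D$ denote the complement of the random set $S$, that is, the set of dropped variables. Define
$$
\tau_T(\nu)=\nu(D\cap T\ne\emptyset),\qquad R(\nu)=\sum_{T\ne\emptyset}a_T\tau_T(\nu)^2.
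$$
Under (A3), $\phi_S=1$ and $g_\nu=\sum_T\{1-\tau_T(\nu)\}g^T$. By orthogonality,
$$
R(\nu,\rho_y)=(1-\rho_y)^2|g^\emptyset-\mathbf 1/c_y|^2+\sum_{T\ne\emptyset}a_T\big[1-\rho_y\{1-\tau_T(\nu)\}\big]^2.\tag{9}
$$
This is smallest at $\rho_y=1$, so $R_K=\min_{\pi\in\Pi}R(\pi)$. Let $R_A$ be the minimum of $R(\nu)$ over *all* laws on $\Delta$.

We need two lemmas. The first is a classical property of exponential families (Birch (1963); for sampling designs see Chen, Dempster & Liu (1994)). We include a short proof.

**Lemma 4.1** *For every law $\nu$ on $\Delta$ there is $\pi\in\Pi$ with $\pi(t\in S)=\nu(t\in S)$ for all $t$.*

**Proof:** Let $\mu=E_\nu1_S$ and $\psi(\beta)=\log\sum_{S\in\Delta}\exp\{\beta'(1_S-\mu)\}$. The exponents have $\nu$-mean zero, so $\psi\ge0$. The minimizer $\beta_\epsilon$ of $\psi(\beta)+\epsilon|\beta|^2/2$ therefore satisfies $\epsilon|\beta_\epsilon|^2\le2\log|\Delta|$. Hence $\nabla\psi(\beta_\epsilon)=-\epsilon\beta_\epsilon\to0$ as $\epsilon\to0$. But $\nabla\psi(\beta)=E_\pi1_S-\mu$ for the member of $\Pi$ with $w_t=e^{\beta_t}$. Any limit point of these laws will do. ∎

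The second lemma covers every way of averaging the responses that uses only matches and noise.

**Lemma 4.2** *Assume (A1)–(A3). Let $(X_0,V_0)$ be an independent evaluation point, and let $J_i=\{t:X_{it}=X_{0t}\}$. Form $\hat g$ from any nonnegative weights $W_i$ that sum to one and are functions of $\mathcal G=(J_1,\dots,J_n,V_0,\dots,V_n)$. Then*
$$
E|\hat g-g(X_0)|^2\ge R_A-o(1),
$$
*uniformly over such weights and over nonrandom $\rho_y\in[0,1]$.*

**Proof:** By uniformity, $X_0$ is independent of $\mathcal G$. Given $X_0$ and $\mathcal G$, the coordinates $X_{it}$ with $t\notin J_i$ are independent and uniform on the levels other than $X_{0t}$. For $t\in T$, averaging $g^T$ over those levels multiplies its value at $X_0$ by $(1-c_t)^{-1}$. Hence
$$
E[\tilde g\mid X_0]=\sum_T\kappa_Tg^T(X_0),\qquad \kappa_T=E\sum_iW_i\prod_{t\in T\setminus J_i}(1-c_t)^{-1},
$$
where $|\kappa_T|\le1$. Jensen's inequality and orthogonality give
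$$
E|\hat g-g(X_0)|^2\ge\sum_{T\ne\emptyset}a_T(1-|\kappa_T|)^2.
$$

It suffices to argue along subsequences on which each $c_t$ is either bounded or divergent. Let $P_0$ index the bounded ones. If $S\in\Delta$, then $S\cup P_0\in\Delta$. With probability tending to one, every $J_i$ is in $\Delta$. The numbers
$$
\nu_S=E\sum_iW_i1\{J_i\cup P_0=S\},\qquad S\in\Delta,
$$
therefore sum to $1-o(1)$. Assign the missing mass to $\emptyset$. The product defining $\kappa_T$ tends to zero unless $T\subseteq J_i\cup P_0$, so $|\kappa_T|\le1-\tau_T(\nu)+o(1)$. The error is thus at least $R(\nu)-o(1)$. None of the bounds on the remainders depends on the weights. ∎

**Proof of Theorem 4.1:** Theorem 2.1 gives $\hat I(X)=R_K+o_p(1)$. For each fixed $\theta$, the kernel weights based on $(X,V)$, or on a subsample, satisfy the conditions of Lemma 4.2. By Lemma 2.1 the corresponding cross-validated errors are at least $R_A-o_p(1)$. It remains to prove, for every law $\nu$ on $\Delta$, that

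$$
\text{(i)}\ \ R_K\le s^2R(\nu),\qquad\qquad\text{(ii)}\ \ R_K\le20p^{2/3}R(\nu).
$$

For (i), take $\pi$ from Lemma 4.1. Then
$$
\tau_T(\pi)\le\sum_{t\in T}\pi(t\in D)=\sum_{t\in T}\nu(t\in D)\le|T|\,\tau_T(\nu).
$$
Squaring and summing against $a_T$ gives (i).

For (ii), we make a single fixed choice among the frequently dropped variables and randomize only over the others. Write $\tau_T=\tau_T(\nu)$, fix $\zeta\in(0,1)$, and put
$$
H=\{t:\nu(t\in D)\ge\zeta\},\qquad \alpha(D)=\sum_{t\in D}\log c_t.
$$
For large $n$, the complement of $D$ is in $\Delta$ exactly when $\alpha(D)>\log(c_1\cdots c_p/n)$. Call such a $D$ feasible. Let $\bar\alpha$ be a median of $\alpha(D\cap H)$ under $\nu$, and define the events
$$
\mathcal E_+=\{\alpha(D\cap H)\ge\bar\alpha\},\qquad
\mathcal E_-=\{\alpha(D\cap H)\le\bar\alpha,\ |D\setminus H|\le4p\zeta\}.
$$
We have $\nu(\mathcal E_+)\ge1/2$. Since $E_\nu|D\setminus H|\le p\zeta$, Markov's inequality gives $\nu(\mathcal E_-)\ge1/4$.

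If $T$ meets $H$, then $\tau_T\ge\zeta$. Therefore
$$
E_\nu\Big[\sum_Ta_T1\{T\cap D\cap H\ne\emptyset\}\,\Big|\,\mathcal E_+\Big]\le2\sum_{T\cap H\ne\emptyset}a_T\tau_T\le\frac2\zeta R(\nu).
$$
Choose $D_+\in\mathcal E_+$ for which the sum inside the expectation is at most $2R(\nu)/\zeta$. Draw $D_-$ from $\nu(\cdot\mid\mathcal E_-)$ and set
$$
D'=(D_+\cap H)\cup(D_-\setminus H).
$$
By the two median conditions, $\alpha(D')\ge\alpha(D_-)$, so $D'$ is feasible. Lemma 4.1 provides $\pi\in\Pi$ with $\pi(t\in D)=P(t\in D')$ for all $t$.

If $T$ does not meet $D_+\cap H$, then
$$
\tau_T(\pi)\le E|T\cap(D_-\setminus H)|\le4p\zeta\,P(T\cap D_-\ne\emptyset)\le16p\zeta\,\tau_T.
$$
For the remaining $T$ use $\tau_T(\pi)\le1$. This gives
$$
R(\pi)\le\big(2/\zeta+256p^2\zeta^2\big)R(\nu).
$$
At $\zeta=p^{-2/3}/6$ the factor is $(12+64/9)p^{2/3}<20p^{2/3}$. This proves (ii). ∎

Since $V$ can always be smoothed out, Lemma 2.1 also gives $\hat I(X,V)\le\hat I(X)+o_p(1)$. For additive $g$, the case $s=1$, the two errors therefore differ by $o_p(1)$. In that case $R_K=R_A$, and the kernel estimator is asymptotically as good as any of the averages in Lemma 4.2.

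### 4.2 Designs in Which the Noise Is Retained

**Theorem 4.2** *Let $r,s\ge2$ be integers. There is a sequence of designs satisfying (A1)–(A3), with binary $Y$, $p=rs$ variables and interactions of order $s$, for which $R_K$ and $R_A$ are positive constants and the following hold.*

*(i) We have*
$$
\frac{R_K}{R_A}\ge\Big(\frac1s+\frac1{\sqrt r}\Big)^{-2},
$$
*and $R_K/R_A=2$ when $r=s=2$.*

*(ii) If $V$ is a single noise variable, uniform on $[0,1]$, then $\hat I(X)\to R_K$ and $\hat I(X,V)\to R_A$ in probability. The limit $R_A$ is also attained with a single uniform categorical noise variable having suitably many levels, or with no noise and a suitable subsample.*

*(iii) If $r\ge5$ or $r=s=2$, there is $\delta>0$ such that the cross-validated bandwidth of the continuous $V$ satisfies $P(\hat h<n^{-\delta})\to1$. For the categorical $V$, the same holds for the ratio of its mismatch weight to its match weight.*

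Letting $r\to\infty$ shows that the constant $s^2$ in Theorem 4.1 cannot be lowered. Taking $r=s^2$ gives a factor of at least $s^2/4$ with $s^3$ variables. For $p\ge8$ and $s=\lfloor p^{1/3}\rfloor$ this is at least $p^{2/3}/9$, and for $p<8$ that lower bound is trivial. Hence the largest gain with at most $p$ variables lies between $p^{2/3}/9$ and $20p^{2/3}$.

**Proof:** *The design.* Divide the variables into groups $G_1,\dots,G_r$ of size $s$, and single out one variable in each. Assign distinct powers of two, $\gamma_t\in\{1,2,4,\dots\}$, to the other $r(s-1)$ variables. Choose $\gamma_t$ for the singled-out variables so that each group sums to zero.

Write $\gamma(D)=\sum_{t\in D}\gamma_t$, and let $L$ be the sum of the positive $\gamma_t$. Then $|\gamma(D)|\le L$. Moreover, $\gamma(D)$ is a combination of distinct powers of two with coefficients in $\{-1,0,1\}$. It vanishes exactly when every coefficient is zero, that is, when $D$ is a union of groups.

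Let $k=2L+2$, let $m$ run through the even perfect squares, and put
$$
c_t=m^{k+\gamma_t},\qquad n=m^{k(p-s)+L+1}.
$$
If $D$ is the complement of $S$, then
$$
n/c_S=m^{\sigma(D)+L+1},\qquad \sigma(D)=k(|D|-s)+\gamma(D).\tag{10}
$$
This ratio is at least $m$ when $|D|\ge s$ and at most $1/m$ when $|D|<s$. Thus (A2) holds with $\Delta=\{S:|D|\ge s\}$. The integer $\sigma(D)$ is zero exactly when $D$ is one of the groups.

Let $\chi_t(x_t)$ equal $1$ for $x_t<c_t/2$ and $-1$ otherwise, and set
$$
P(Y=1\mid X=x)=\frac12+\frac1{4r}\sum_{j=1}^r\prod_{t\in G_j}\chi_t(x_t).
$$
Then $R(\nu)=a\sum_j\tau_{G_j}(\nu)^2$, where $a=1/(8r^2)$. Every feasible $D$ meets some group, so $\sum_j\tau_{G_j}\ge1$ and $R(\nu)\ge a/r$. Equality holds for the law $\nu^*$ that drops one group chosen uniformly at random. Hence $R_A=a/r$.

*Proof of (i).* By continuity it suffices to bound $R(\pi)$ for $\pi=Q(\cdot\mid\Delta)$. Under this law, $D$ has independent memberships conditioned on $|D|\ge s$.

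We first check that any two memberships have nonpositive covariance. Fix $t\ne t'$, and let $F(j)$ be the $Q$-probability that at least $j$ of the other variables are dropped. A sum of independent Bernoulli variables has a log-concave probability function, and so has log-concave tail probabilities (Keilson & Gerber (1971)). Thus $F(s-2)F(s)\le F(s-1)^2$. It follows that
$$
\pi(t,t'\in D)\,\pi(t,t'\notin D)\le\pi(t\in D,t'\notin D)\,\pi(t\notin D,t'\in D),
$$
which is the claim.

Let $N_j=|D\cap G_j|$, $\mu_j=E_\pi N_j$ and $\tau_j=\pi(N_j\ge1)$. The claim gives $E_\pi N_j^2\le\mu_j+\mu_j^2$. By the Cauchy–Schwarz inequality, $\tau_j\ge\mu_j/(1+\mu_j)$. Put $\tau=(\sum_j\tau_j^2)^{1/2}$. If $\tau<1$, then
$$
s\le\sum_j\mu_j\le\sum_j\frac{\tau_j}{1-\tau_j}\le\frac{\sqrt r\,\tau}{1-\tau}.
$$
So $\tau\ge s/(s+\sqrt r)$, and this also holds if $\tau\ge1$. Since $R(\pi)/R_A=r\tau^2$, the stated bound follows.

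When $r=s=2$, we have $\Delta=\{S:|S|\le2\}$. Let $G_1=\{1,2\}$ and $G_2=\{3,4\}$, and write $\pi_1=\pi(S=G_1)$ and $\pi_2=\pi(S=G_2)$. Since $(w_1+w_2)(w_3+w_4)\ge4\sqrt{w_1w_2w_3w_4}$, the other four pairs have total mass at least $4\sqrt{\pi_1\pi_2}$. Therefore
$$
R(\pi)/a=(1-\pi_1)^2+(1-\pi_2)^2=1+(1-\pi_1-\pi_2)^2-2\pi_1\pi_2\ge1.
$$
The point mass at $G_1$ is in $\Pi$ and gives equality. Hence $R_K=a=2R_A$.

*Proof of (ii).* The limit of $\hat I(X)$ is given by Theorem 2.1. For $\hat I(X,V)$, Lemmas 2.1 and 4.2 reduce the problem to exhibiting smoothing parameters with $M_n\to R(\nu^*)$. Take
$$
h=h^*\equiv m^{-L-1/2},\qquad w_t=c_t,\qquad\rho_y=1,\qquad\Gamma=\{S:\sigma(D)\ge0\}.
$$
Then $Q_S\propto c_S\propto m^{-\sigma(D)}$, so $Q(\cdot\mid\Gamma)\to\nu^*$. By (10), $nh^*/c_S$ is at least $m^{1/2}$ for $S\in\Gamma$ and at most $m^{-1/2}$ for $S\notin\Gamma$.

We apply (4). For the Gaussian kernel, $\eta\ge\min(h,1)/2$ at every $v\in[0,1]$. By (5), the first sum in (4) has expectation $O(m^{-1/4})$.

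For $S\notin\Gamma$, the probability that some observation has both $X_{iS}=x_S$ and $|V_i-v|\le m^{1/4}h^*$ is at most $2m^{-1/4}$. Outside that event, using $Q(\Gamma)\ge Q_\emptyset$,
$$
\frac{Q_S}{Q(\Gamma)}|A_S|_1\le\frac{c_S^2}\eta\exp(-m^{1/2}/2)\to0,
$$
because $c_S^2/\eta$ is bounded by a power of $m$. These bounds are uniform in $(x,v)$ and the estimates are bounded. Hence $M_n\to R(\nu^*)$.

For categorical noise, give $V$ exactly $1/h^*$ levels. Then $\omega_i=1$ for a match and $\omega_i=\ell$ for a mismatch, where the smoothing parameter allows any $\ell\in(0,1]$. Take $\ell=e^{-m}$, and note that $\eta\ge h^*$. For $S\notin\Gamma$, a simultaneous match on $X_S$ and $V$ occurs with probability at most $m^{-1/2}$. Without one, the corresponding term in (4) is at most $c_S^2e^{-m}/\eta$. The same conclusion follows.

For the subsample take $n'=nh^*$. Then (A2) holds with $\Gamma$ in place of $\Delta$, and $\nu^*$ belongs to the corresponding set $\Pi$. Since $\Gamma\subseteq\Delta$, Theorem 2.1 gives the limit $R_A$.

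*Proof of (iii).* In these cases $R_K>R_A$ by (i). If $h\ge m^{-1/2}$, or $\ell\ge m^{-1/2}$ in the categorical case, then $n\eta/c_S\ge m^{1/2}/2$ for all $S\in\Delta$. By (7), $M_n(\theta)\ge R_K-o(1)$ uniformly over such $\theta$. But $M_n(\hat\theta)\to R_A$ in probability, by (ii) and Lemma 2.1. With probability tending to one, therefore, $\hat h$ or $\hat\ell$ is below $m^{-1/2}$, which is a fixed negative power of $n$. ∎

The best mixture in these designs drops the members of an interacting group together. With the full sample the product kernel cannot do this, since its decisions to drop variables are nonpositively correlated. Once the noise has thinned the sample, the largest filled subtables are precisely those that omit one whole group, and the kernel can concentrate on them.

## 5 Applications

### 5.1 Coding Measurements as Categories

In the Iris coding each variable has fewer levels than there are observations, while the full table has far more cells. The next result is an asymptotic version of this situation.

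**Corollary 5.1** *Assume (A1)–(A3), with $Z=X$. Suppose that $c_t=o(n)$ for every $t$ and that $n=o(c_1\cdots c_p)$. Suppose also that $a_{\{t\}}\ge a$ for every $t$ and some fixed $a>0$, the interactions being arbitrary. Then*
$$
\mathrm{CCR}(\hat\theta)\to1\ \text{ in probability},\qquad \frac ap-o_p(1)\le I_n(\hat\theta)\le R_F-\frac{a^2}{p^2}+o_p(1).
$$

**Proof:** Every feasible $D$ is nonempty, so $\sum_t\tau_{\{t\}}\ge1$ and $R_K\ge a/p$.

Let $S_0\in\Delta$ attain $R_F=\sum_{T\not\subseteq S_0}a_T$, and choose $t\notin S_0$. Apply Lemma 4.1 to the law that puts mass $1-\epsilon$ on $S_0$ and mass $\epsilon$ on $\{t\}$. The resulting $\pi$ has $\tau_{\{t\}}=1-\epsilon$, and $\tau_T\le p\epsilon$ for $T\subseteq S_0$. Since $\sum_Ta_T\le1$,
$$
R(\pi)\le R_F-2a\epsilon+p^2\epsilon^2.
$$
Taking $\epsilon=a/p^2$ gives $R_K\le R_F-a^2/p^2$. Now apply Theorems 2.1 and 3.1. ∎

Under these conditions the estimator improves on sample splitting but is inconsistent. Its within-sample classification rate tends to 100% however large the Bayes error may be. The Iris measurements are neither independent nor uniform, so the corollary is not a statement about those data. It does show that a perfect within-sample rate after such a recoding need not indicate accurate prediction.

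### 5.2 Attenuation of Estimated Responses

Assume (A1)–(A3), with $Z=X$. Let every variable have $c$ levels, where $c^k=o(n)$ and $n=o(c^{k+1})$ for some $1\le k<p$. Let $g$ be additive, with $a_{\{t\}}=a$ for all $t$ and a fixed $a>0$. The only constraint on the inclusion probabilities is $\sum_t\pi(t\in S)\le k$. By (9) and Lemma 4.1, the minimizers have $\rho_y=1$ and $\pi(t\in S)=k/p$, so that
$$
g_\pi=g^\emptyset+\frac kp\,(g-g^\emptyset),\qquad R_K=pa\Big(1-\frac kp\Big)^2,\qquad R_F=pa\Big(1-\frac kp\Big).
$$
In the limiting fit, the response to a change in any variable is multiplied by $k/p$. With four variables and no filled two-way table, only one quarter of each effect is recovered.

## 6 Conclusion

Under (A1) and (A2), the product kernel acts through a random subset of the variables, conditioned on its subtable being filled. This conditioning is the only source of a nonvanishing gain over sample splitting, and such a gain forces a nearly perfect within-sample fit. It also makes the attainable mixtures depend on the sample size, which is why cross-validation can profit from pure noise. For independent uniform variables the largest gain is a factor of $s^2$ in terms of the interaction order, and is of order $p^{2/3}$ in terms of the number of variables. A small cross-validated bandwidth in a sparse table is therefore not sufficient evidence that a variable is relevant.

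The designs in Theorem 4.2 are built to be extremal and involve very large samples. We make no claim about the size of the effect in a given dataset. We have not found the limiting error when some $n/c_S$ tends to a positive constant, nor the sharp factors when the conditioning variables are dependent or include relevant continuous ones.

## A Proof of Lemma 2.1

We bound the effect of deleting one observation, in the spirit of Devroye & Wagner (1979), and combine this with a finite approximation to the parameter space. Here $X$ denotes all the categorical conditioning variables and $U$ all the continuous ones. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

**Step 1: Polynomially many parameter values suffice.** The weight of observation $i$ at $z=(x,u)$ is proportional to $\exp(E_i)$, where
$$
E_i=\sum_{t=1}^p\beta_t1\{X_{it}=x_t\}-\sum_{t=1}^d\frac{(U_{it}-u_t)^2}{2h_t^2},\qquad\beta_t=\log\Big(1+\frac{\rho_tc_t}{1-\rho_t}\Big)\ge0.
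$$
Write $\beta(S)=\sum_{t\in S}\beta_t$ and $K=(d+1)n^2$. Partition the parameter space by recording, in intervals of length $1/n$, the following quantities:

- $\rho_y$;
- each $h_t^{-2}\in[0,n^2]$;
- each difference $\beta(S)-\beta(S')$, truncated to $[-K,K]$.

This gives a nonrandom partition into at most $n^C$ classes.

Take $\theta$ and $\theta'$ in one class, any sample of at most $n$ observations, and any $z$. Let $j$ maximize $E_j$ under $\theta$. The continuous part of $E_i-E_j$ is at most $dn^2/2$ in absolute value.

If the categorical part of $E_i-E_j$ lies in $[-K,K]$ under both parameters, then $E_i-E_j$ changes by at most $(d+1)/n$ between them. Otherwise the categorical part has the same sign under both and absolute value at least $K-1/n$. That sign is negative by the choice of $j$, so $E_i-E_j\le1-n^2$ under both parameters.

Applying (6) to the vectors $(\exp(E_i-E_j))_i$ gives
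$$
\sum_i|W_i(z;\theta)-W_i(z;\theta')|\le C/n.
$$
Hence $CV$, $I_n$ and their expectations vary by at most $C/n$ within each class.

**Step 2: Each observation has small average weight.** Fix $\theta$ and $j$. Let $W_j^{-i}$ denote the weight of observation $j$ when observation $i$ is omitted. We claim that for every integer $k\ge4$,
$$
\Big\|\frac1n\sum_{i\ne j}W_j^{-i}(Z_i)\Big\|_k+\Big\|\int W_j\,dP_Z\Big\|_k\le C_kn^{-5/8}.\tag{11}
$$

Consider the set of points that agree with $X_i$ wherever $X_j$ does, and whose continuous coordinates each lie between those of $U_i$ and $U_j$. An observation in this set has kernel weight at $Z_i$ at least as large as that of observation $j$. The set has probability at least $b\kappa_i$, where
$$
\kappa_i=\prod_{t:X_{it}=X_{jt}}c_t^{-1}\ \prod_{t=1}^d|U_{it}-U_{jt}|.
$$
If it contains $N_i$ of the other $n-2$ observations, then
$$
W_j^{-i}(Z_i)\le\frac1{1+N_i}=\frac{\xi_i}{1+n\kappa_i},\qquad\xi_i\equiv\frac{1+n\kappa_i}{1+N_i}.
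$$

For a binomial variable $N$ with mean $\mu$, direct summation gives
$$
E(1+N)^{-k}\le k!\,E\{(N+1)\cdots(N+k)\}^{-1}\le k!\,\mu^{-k}.
$$
Apply this conditionally on $Z_i$ and $Z_j$ when $n\kappa_i\ge1$, and use $\xi_i\le2$ otherwise. It follows that every moment of $\xi_i$ is bounded. Therefore
$$
\|\max_i\xi_i\|_{2k}\le C_kn^{1/(2k)}\le C_kn^{1/8}.
$$

Given $Z_j$, the variables $(1+n\kappa_i)^{-1}$ are independent and lie in $[0,1]$. Each has conditional mean at most
$$
n^{-3/4}E[\kappa_i^{-3/4}\mid Z_j]\le B\,2^p8^d\,n^{-3/4}.
$$
Indeed, under the uniform law each categorical coordinate contributes a factor of at most $1+c_t^{-1/4}\le2$, and each continuous coordinate a factor of at most $8$.

If $\Sigma$ is a sum of independent $[0,1]$ variables with $E\Sigma\le\mu$ and $\mu\ge1$, then $E\exp(\Sigma/\mu)\le\exp(e-1)$. Thus
$$
\Big\|\sum_{i\ne j}(1+n\kappa_i)^{-1}\Big\|_{2k}\le C_kn^{1/4}.
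$$
The Cauchy–Schwarz inequality now bounds the first term of (11).

The same argument bounds $n^{-1}\sum_iW_j(Z_i')$ for $n$ fresh points $Z_i'$. Its conditional expectation given the sample is $\int W_j\,dP_Z$, so Jensen's inequality bounds the second term.

**Step 3: Concentration.** Deleting observation $j$ changes a weighted average of the vectors $e(Y_i)$ by at most $2W_j$ in $\ell_1$ norm. Let $F$ be either $CV(\theta)$ or $I_n(\theta)$, and let $F_{-j}$ be the same quantity computed without observation $j$. Both losses are bounded and Lipschitz on the probability simplex, so (11) gives
$$
\|F-F_{-j}\|_k\le C_kn^{-5/8}.
$$
The $j$th difference $d_j$ of the Doob martingale of $F$ has $L^k$ norm at most twice this bound.

Burkholder's (1973) inequality states that $\|\sum_jd_j\|_k\le C_k\|(\sum_jd_j^2)^{1/2}\|_k$ for $1<k<\infty$. Together with Minkowski's inequality, it yields
$$
\|F-EF\|_k\le C_k\Big(\sum_j\|d_j\|_k^2\Big)^{1/2}\le C_kn^{-1/8}.
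$$
Hence $P(|F-EF|>n^{-1/9})\le C_kn^{-k/72}$. Choose $k$ large, and apply the union bound to one representative of each class in Step 1. This gives
$$
\sup_\theta|CV(\theta)-E\,CV(\theta)|+\sup_\theta|I_n(\theta)-M_n(\theta)|=O_p(n^{-1/9}).
$$

Finally, $E\,CV(\theta)+E|g(Z)|^2$ is the expected integrated squared error based on $n-1$ observations from the same distribution. By the deletion bound, it differs from $M_n(\theta)$ by at most $Cn^{-5/8}$. Thus $CV(\theta)+E|g(Z)|^2$ and $I_n(\theta)$ are both within $o_p(1)$ of $M_n(\theta)$, uniformly in $\theta$. Both assertions of the lemma follow. ∎
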